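# Filtering a Mixing Homogeneous Signal at All Times With N Simulations

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let the signal $(X_n)_{n\in\mathbb N}$ be a homogeneous Markov chain, with initial law $\eta_0$ and transition $Q$, on an arbitrary measurable space $(E,\mathcal E)$. Given the signal, the observations $Y_n\in\mathbb R^q$ are independent, with positive densities $\bar g_n(X_n,\cdot)$. The observed values $y_0,y_1,\dots$ are fixed, and we put $g_n=\bar g_n(\cdot,y_n)$. The object to be computed is the filter

$$\widehat\eta_nf=\frac{\mathbb E\big(f(X_n)\prod_{k=0}^n g_k(X_k)\big)}{\mathbb E\big(\prod_{k=0}^n g_k(X_k)\big)},$$

for a measurable $f$ with sup-norm $\|f\|\le1$. Replacing $g_n$ by $1$ gives the predictor.

This is the homogeneous version of Case A in (Del Moral and Jacod 2001). The interacting particle system (**IPS**) studied there has an error of order $1/\sqrt N$, and it draws $N$ new variables from $Q$ after each observation. These draws can be expensive: for a diffusion, each one is an Euler scheme with $[\sqrt N]$ steps. Yet they all come from the same kernel. We therefore ask what precision is possible **at all times** when $N$ bounds the **total** number of draws.

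We work under the classical condition for time-uniform estimates.

**Assumption M:** For some $\kappa>1$ and all $x,x',n$, we have $Q(x,\cdot)\le\kappa\,Q(x',\cdot)$ and $g_n(x)\le\kappa\,g_n(x')$.

Under M the error of the IPS is of order $1/\sqrt N$ uniformly in time, see (Del Moral 2004). It thus uses of the order of $n\varepsilon^{-2}$ draws to keep a precision $\varepsilon$ up to time $n$.

A *procedure with budget $N$* knows $E$, $\kappa$, the densities $\bar g_n$, the observations and $f$. It has access to the signal only through at most $N$ calls to a simulator. Each call returns a variable with law $\eta_0$, or with law $Q(x,\cdot)$ for a point $x$ chosen in view of the earlier results. The procedure may randomize, and it produces estimates $F_n$ of $\widehat\eta_nf$ for all $n$. We write $\widetilde{\mathbb P}$ and $\widetilde{\mathbb E}$ for probability and expectation over the simulation. The *uniform error* is $\sup_n\widetilde{\mathbb E}|F_n-\widehat\eta_nf|$.

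We prove the following under M, for large $N$, with positive constants depending on $\kappa$ only.

- **Upper bound** (Theorem 3.4). One procedure has uniform error at most $N^{-1/2+C/\log\log N}$. It simulates independent paths of length $O(\log N/\log\log N)$ before seeing any observation, and never simulates again. Its estimate $F_n$ uses no observation later than $y_n$.

- **Lower bound** (Theorem 4.2). Every procedure has worst-case uniform error at least $N^{-1/2+c/\log\log N}$, even if it knows all the observations in advance.

- **Particle approximations** (Theorem 4.3). Suppose $F_n=\mu_nf$, where the random signed measures $\mu_n$ are computed without knowing $f$. Then the worst-case uniform error is at least $cN^{-\gamma}$, where $\gamma<1/2$ and $\gamma\to0$ as $\kappa\to\infty$.

The minimax rate is therefore

$$N^{-\frac12+\Theta(1/\log\log N)}.$$

So $\varepsilon^{-2-o(1)}$ draws suffice for an infinite horizon, and $O(\varepsilon^{-2})$ draws do not. No way of weighting or recycling particles reaches this rate if it ignores the test function.

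The saving concerns simulation: each $F_n$ still takes $N^{1+o(1)}$ arithmetic operations and some linear programs of size $N^{o(1)}$. The lower bounds use finite models which depend on $N$, and they concern procedures which cannot evaluate a transition density.

Reusing preliminary computations is an old idea. Weighting independent paths by the last $T$ likelihoods, in the spirit of (Del Moral 1998), gives an error $\rho^T+C^T/\sqrt N$ with $\rho<1$. The resulting exponent deteriorates with $\kappa$. Quantization (Pagès and Pham 2005) needs regularity, and its rate depends on the dimension. Random grids (Rust 1997) need the transition density. The learning methods of (Hsu, Kakade and Zhang 2012) and (Liu and Moitra 2024) treat finite rank and finitely many observation values, at a cost polynomial in both. Here there is no condition of rank or dimension, and the $g_n$ are only measurable.

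Section 2 collects some consequences of M. The procedure is built in Section 3, which also covers approximate simulation and unknown likelihoods. Section 4 contains the lower bounds, and Section 5 an application to periodic diffusions.

Three ideas are borrowed. Step c) of Lemma 3.1 adapts the argument for superlinear convergence of Krylov methods, see (Moret 1997). Controlling expansion coefficients by convex or linear programs appears in (Liu and Moitra 2024) and (Golowich, Liu and Shetty 2025). The proof of Theorem 4.2 uses broadcasting on trees (Evans, Kenyon, Peres and Schulman 2000), and the fact that external fields reduce correlations on a tree (Berger, Kenyon, Mossel and Peres 2005). We prove the versions that we need.

## 2 Mixing signals: general facts

**1)** Unless otherwise stated, $C$ and $c$ are positive constants which depend on $\kappa$ only and may change from line to line. We write $u\asymp1$ for $c\le u\le C$. Dividing $g_n$ by its value at a fixed point does not change the filter, so we assume

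$$\kappa^{-1}\le g_n\le\kappa. \tag{2.1}$$

This is the only property of $g_n$ used in Sections 2 and 3.

Put $L_th=Q(g_th)$ and $L_{s,t}=L_{s+1}\cdots L_t$, with $L_{t,t}=Id$. The letter $\varphi$ always denotes a measurable function with values in $[1,3]$. By M,

$$\sup L_{s,t}\varphi\le3\kappa\,\inf L_{s,t}\varphi. \tag{2.2}$$

We recall the contraction argument of (Del Moral and Guionnet 2001). The Markov kernel $P_{s,t}h=L_{s,t}h/L_{s,t}1$ is the product, over $s<p\le t$, of the kernels

$$R_ph=Q(\psi_ph)/Q\psi_p,\qquad \psi_p=g_pL_{p,t}1.$$

Each satisfies $R_p(x,\cdot)\ge\kappa^{-2}R_p(x',\cdot)$. Hence, with $\operatorname{osc}=\sup-\inf$,

$$\operatorname{osc}(P_{s,t}h)\le\rho^{t-s}\operatorname{osc}(h),\qquad\rho=1-\kappa^{-2}. \tag{2.3}$$

**2)** Fix the time $n$ and let $T=\min(n,\lceil\kappa^2\log N\rceil)$. In this section and the next one we renumber $g_{n-T},\dots,g_n$ as $g_0,\dots,g_T$, and we set $\mu(dx)=g_0(x)\eta_0(dx)$. Then

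$$\left|\widehat\eta_nf-\frac{\mu L_{0,T}f}{\mu L_{0,T}1}\right|\le\frac2N. \tag{2.4}$$

Indeed the two terms are equal if $T=n$. Otherwise both are averages of $P_{0,T}f$, and $\rho^T\le1/N$.

**3)** Let $\nu=(\eta_0+\eta_0Q)/2$, so that $Q(x,\cdot)\le2\kappa\nu$ and $\mu\le2\kappa\nu$. We work in $L^2(\nu)$, with norm $\|\cdot\|_2$, and identify signed measures with their densities. The map $\sigma\mapsto\sigma Q$ is then the adjoint $Q^*$.

For an orthonormal sequence $(e_j)$, Bessel's inequality gives $\sum_j(Qe_j(x))^2\le2\kappa$ for every $x$. Thus the Hilbert–Schmidt norms satisfy

$$\|Q\|_{HS}=\|Q^*\|_{HS}\le\sqrt{2\kappa}. \tag{2.5}$$

Fix $\varphi$ and $0\le s\le t\le T$. For $s\le p\le t$, put

$$Z_p=\mu L_{p,t}\varphi,\qquad h_p=L_{p,t}\varphi/Z_p.$$

For $p>s$ let $g'_p=(Z_p/Z_{p-1})g_p$. Define $L'_p$ and $L'_{p,r}$ with $g'$ in place of $g$, and set $\pi_p=\mu L'_{s,p}$. Then $L'_ph_p=h_{p-1}$ and $\pi_p(h_p)=\mu(h_p)=1$.

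**Lemma 2.1** *We have $h_p\asymp1$, $Z_p/Z_{p-1}\asymp1$, $\pi_p(1)\asymp1$ and $\pi_p\le C\nu$. For $s\le p\le r\le t$ and $x,\sigma\in L^2(\nu)$,*

$$\|L'_{p,r}x-\pi_r(x)h_p\|_2\le C\rho^{r-p}\|x\|_2,\qquad\|\sigma L'_{p,r}-\sigma(h_p)\pi_r\|_2\le C\rho^{r-p}\|\sigma\|_2. \tag{2.6}$$

**Proof:** The first two claims follow from (2.1) and (2.2). Since $L'_{p,r}h_r=h_p$, we get $L'_{p,r}1\asymp1$, and so $\pi_p(1)\asymp1$. Also $\pi_s=\mu$, and $\pi_p=\pi_{p-1}L'_p\le C\nu$ for $p>s$.

The two estimates in (2.6) are adjoint to each other, and they are clear if $p=r$. Let $p<r$. Subtracting $\pi_r(x)h_r$ from $x$, we may assume $\pi_r(x)=0$. The function $x'=L'_rx$ has sup-norm at most $C\|x\|_2$, and

$$L'_{p,r}x=(L'_{p,r-1}1)\,P_{p,r-1}x'.$$

The left side has integral zero under $\pi_p$. Hence the sup-norm of $P_{p,r-1}x'$ is at most its oscillation, and (2.3) concludes the proof. ∎

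## 3 A filter built on independent short paths

### 3.1 Shortening the products

Independent paths estimate a product of $k$ operators $L_t$ with error $C^k/\sqrt N$. For $k=T$ this loses a power of $N$. We show that a long product is very close to a combination of its short subproducts, with coefficients bounded independently of the length of the product.

**Lemma 3.1** *In a real Hilbert space, let $A_t=KG_t$ for $1\le t\le n$, where $\|K\|_{HS}\le1$ and each $G_t$ has operator norm at most $a$, with $a\ge1$. Let $v=v_0,v_1,\dots,v_n$ and $w_0,\dots,w_n$ be vectors of norm at most $a$ such that*

$$A_tv_{t-1}=v_t,\qquad A_t^*w_t=w_{t-1},\qquad\langle w_t,v\rangle\ge1/a.$$

*Suppose that, for some $\rho\in(0,1)$ and all $s<t$,*

$$\langle w_s,x\rangle=0\quad\Longrightarrow\quad\|A_t\cdots A_{s+1}x\|_2\le a\rho^{t-s}\|x\|_2.$$

*For $S=\{s_1<\dots<s_k\}$ put $A_S=A_{s_k}\cdots A_{s_1}$, with $A_\emptyset=Id$. Then for every $\ell\ge1$ there are reals $c_S$, indexed by the sets $S\subset\{1,\dots,n\}$ with $|S|<\ell$, such that*

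$$\sum|c_S|\le C^\ell,\qquad\Big\|v_n-\sum c_SA_Sv\Big\|_2\le C^\ell\ell^{-\ell/2}.$$

*Here $C$ depends on $a$ and $\rho$ only.*

**Proof:** a) We first remove the direction which does not contract. Set

$$\phi_t(x)=\frac{\langle w_{t-1},x\rangle}{\langle w_t,v\rangle},\qquad D_tx=\rho^{-1}\big(A_tx-\phi_t(x)v\big).$$

Then $\langle w_t,D_tx\rangle=0$ for all $x$, and $D_tx=\rho^{-1}A_tx$ when $\langle w_{t-1},x\rangle=0$. After enlarging $a$, all the forms $\phi_t$ and all the products $D_t\cdots D_{s+1}$ therefore have norm at most $a$. From $v_t=\rho D_tv_{t-1}+\phi_t(v_{t-1})v$ we obtain

$$v_n=\sum_{s=0}^nb_s\,\rho^{n-s}D_n\cdots D_{s+1}v,\qquad|b_s|\le a^2. \tag{3.1}$$

The norms $|x|_t=\max_{t\le r\le n}\|D_r\cdots D_{t+1}x\|_2$ satisfy

$$\|x\|_2\le|x|_t\le a\|x\|_2,\qquad|D_tx|_t\le|x|_{t-1}.$$

Given a vector $y$ and a finite-dimensional subspace $V$, there is $y'\in V$ with

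$$|y'|_t\le|y|_t,\qquad\|y-y'\|_2\le2a\operatorname{dist}(y,V), \tag{3.2}$$

where dist is the Hilbert distance. To see this, let $p$ be the orthogonal projection of $y$ on $V$. Take $y'=p$ if $|p|_t\le|y|_t$. Otherwise take $y'=p\,|y|_t/|p|_t$, and note that $|p-y'|_t=|p|_t-|y|_t\le a\operatorname{dist}(y,V)$.

b) Fix $s$. By induction on $t\ge s$, we write $D_t\cdots D_{s+1}v$ as a sum of *pieces*. A piece of rank $k$ is a vector $x$ together with a linearly independent list $u_0=v,u_1,\dots,u_k$. We put $V_j=\operatorname{span}(u_0,\dots,u_j)$. At time $s$ the only piece is $x=v$, of rank $0$.

Consider a piece $x$ of rank $k$ at time $t-1$, and let $y=D_tx$.

- If $k=\ell$, replace $x$ by $y$.
- If $k<\ell$, replace $x$ by the vector $y'$ given by (3.2) with $V=V_k$. If $y\notin V_k$, also create a piece of rank $k+1$. Its vector is $u_{k+1}=y-y'$ and its list is $u_0,\dots,u_{k+1}$.

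By construction, a piece of rank $k$ at time $t$ satisfies

$$|x|_t\le a\|u_k\|_2,\qquad\text{and }x\in V_k\text{ if }k<\ell. \tag{3.3}$$

It is determined by the creation times of $u_1,\dots,u_k$. So there are at most $\binom{n-s}k$ such pieces at time $n$.

c) Pieces of high rank are small. Given a list, let $e_j$ be a unit vector of $V_j$ orthogonal to $V_{j-1}$, for $j\ge1$. Suppose $u_j$ was created from $y=D_tx$. Since $y\in V_j$ and $e_j\perp v$,

$$\operatorname{dist}(u_j,V_{j-1})=\operatorname{dist}(y,V_{j-1})=|\langle y,e_j\rangle|=\rho^{-1}|\langle G_tx,K^*e_j\rangle|.$$

With $C_1=2a^3/\rho$, (3.2) and (3.3) now give

$$\|u_j\|_2\le2a\operatorname{dist}(u_j,V_{j-1})\le C_1\|K^*e_j\|_2\,\|u_{j-1}\|_2. \tag{3.4}$$

The $e_j$ are orthonormal, so $\sum_j\|K^*e_j\|_2^2\le1$. By the inequality of arithmetic and geometric means, a piece of rank $\ell$ has norm at most $a^2C_1^\ell\ell^{-\ell/2}$.

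d) Pieces of low rank have controlled coefficients. Let $x=\sum_{j\le k}\alpha_ju_j$ be a piece of rank $k<\ell$, and put $x_j=\sum_{i\le j}\alpha_iu_i$. The first inequality of (3.4) gives $|\alpha_j|\,\|u_j\|_2\le2a\|x_j\|_2$, which also holds for $j=0$. Hence $\|x_{j-1}\|_2\le(1+2a)\|x_j\|_2$. Moreover $\|x\|_2\le aC_1^{k-j}\|u_j\|_2$, by (3.3) and (3.4). Therefore

$$|\alpha_j|\le C_2^{k-j+1},\qquad C_2=(1+2a)C_1. \tag{3.5}$$

Let $\mathcal C_{t,k}$ be the absolutely convex hull of the vectors $A_Sv$ with $S\subset\{1,\dots,t\}$ and $|S|\le k$. Put $C_3=(4C_2+a^3)/\rho$. We claim that $u_j\in C_3^j\,\mathcal C_{t,j}$ in every list present at time $t$. By (3.5), the claim implies that a piece of rank $k<\ell$ satisfies

$$x\in2C_2C_3^k\,\mathcal C_{t,k}. \tag{3.6}$$

The claim is clear at time $s$. A vector created at time $t$ has the form

$$u_{k+1}=\rho^{-1}A_tx-\rho^{-1}\phi_t(x)v-y'.$$

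Both $x$ and $y'$ are pieces with the old list, so both lie in $2C_2C_3^k\,\mathcal C_{t-1,k}$. Also $A_t\mathcal C_{t-1,k}\subset\mathcal C_{t,k+1}$ and $|\phi_t(x)|\le a^3C_1^k$. Hence $u_{k+1}\in C_3^{k+1}\mathcal C_{t,k+1}$, which proves the claim.

e) Insert the decompositions into (3.1). Use (3.6) for the ranks $k<\ell$ and step c) for the rank $\ell$. The lemma follows, because $\sum_{j\ge0}\rho^j\binom jk\le(1-\rho)^{-k-1}$. ∎

Step c) is where homogeneity matters, since it needs the same $K$ at every time.

Let $\mathcal S_{s,t}$ be the family of subsets of $\{s+1,\dots,t\}$ with at most $\ell$ elements. For $S=\{s_1<\dots<s_k\}$, write $L_S=L_{s_1}\cdots L_{s_k}$.

**Proposition 3.2** *There is $C_0\ge\kappa$, depending on $\kappa$ only, with the following property. Let $\ell\ge1$ and $B=C_0^\ell$. For all $\varphi$ and $0\le s\le t\le T$, there are families $(c_S)$ and $(d_S)$, indexed by $\mathcal S_{s,t}$, such that $\sum|c_S|\le B$, $\sum|d_S|\le B$ and*

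$$\Big\|\frac{L_{s,t}\varphi}{\mu L_{s,t}\varphi}-\sum c_SL_S\varphi\Big\|_2\le B\ell^{-\ell/2}, \tag{3.7}$$

$$\Big\|\frac{\mu L_{s,t}}{\mu L_{s,t}1}-\sum d_S\,\mu L_S\Big\|_2\le B\ell^{-\ell/2}. \tag{3.8}$$

**Proof:** The case $s=t$ is trivial. Otherwise we apply Lemma 3.1 twice. Its hypotheses come from (2.5) and Lemma 2.1.

For (3.7), take $n=t-s$, $K=Q/\sqrt{2\kappa}$ and

$$A_j=L'_{t+1-j},\qquad v_j=h_{t-j},\qquad w_j=\pi_{t-j}.$$

For (3.8), take $n=t-s-1$, $K=Q^*/\sqrt{2\kappa}$ and

$$A_j\sigma=(g'_{s+j}\sigma)Q,\qquad v_j=\pi_{s+j}Q,\qquad w_j=g'_{s+j+1}h_{s+j+1}.$$

Here $\langle w_j,v\rangle=\mu(h_{s+j})=1$. The contraction follows from (2.6) and the identity

$$A_k\cdots A_{j+1}\sigma=(g'_{s+j+1}\sigma)L'_{s+j+1,s+k}Q.$$

We obtain an approximation of $\pi_{t-1}Q$ by the measures $\mu L'_SQ$ with $S\subset\{s+1,\dots,t-1\}$ and $|S|<\ell$. Multiplying it by $g'_t/\pi_t(1)$ gives an approximation of $\pi_t/\pi_t(1)$ by the measures $\mu L'_{S\cup\{t\}}$.

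In both cases $L'_S$ is $L_S$ times a scalar which is at most $C^{|S|}$. ∎

### 3.2 Reconstruction by linear programming

**1)** The coefficients in Proposition 3.2 depend on the unknown $Q$. We look for substitutes using only the *short moments*

$$M_\varphi(S)=\mu L_S\varphi,\qquad S\subset\{1,\dots,T\},\quad|S|\le2\ell+1.$$

Suppose we have approximations $\widetilde M_\varphi(S)$ for $\varphi=1$ and $\varphi=f+2$. Let $\Delta$ be the largest of the errors $|\widetilde M_\varphi(S)-M_\varphi(S)|$.

Fix one of these two functions $\varphi$. The unknowns are vectors $c_t=(c_t(S))_{S\in\mathcal S_{t,T}}$ for $0\le t\le T$, with $c_T(\emptyset)=1$. For $R\subset\{1,\dots,t\}$ with $|R|\le\ell+1$, put

$$[R,c_t]=\sum_Sc_t(S)\widetilde M_\varphi(R\cup S),\qquad\widetilde Z_t=[\emptyset,c_t].$$

For a given $\tau$, consider the linear feasibility problem

$$\left.\begin{aligned}&\|c_t\|_1\le2B\widetilde Z_t&&(0\le t\le T),\\&\big|[R,c_t]-[R\cup\{t+1\},c_{t+1}]\big|\le\tau\widetilde Z_t&&(0\le t<T,\ R\in\mathcal S_{0,t}).\end{aligned}\right\} \tag{3.9}$$

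Take the smallest $\tau\le1$ of the form $2^j\ell^{-\ell/2}$, $j\ge0$, for which (3.9) has a solution. Choose the solution of least Euclidean norm, and call $\widetilde Z(\varphi)$ the corresponding $\widetilde Z_0$. Our estimate is

$$F_n=\frac{\widetilde Z(f+2)}{\widetilde Z(1)}-2,\quad\text{truncated to }[-1,1]. \tag{3.10}$$

We set $F_n=0$ if this is undefined.

**2)** The following bound is deterministic.

**Proposition 3.3** *Whatever the numbers $\widetilde M_\varphi(S)$ are,*

$$|F_n-\widehat\eta_nf|\le C^\ell(T+1)\big(\Delta+\ell^{-\ell/2}\big)+2/N.$$

**Proof:** Put $\delta=\Delta+\ell^{-\ell/2}$. The left side is at most $2$, so we may assume $C^\ell(T+1)\delta\le1/4$ for each constant $C$ met below. Write $H_t=L_{t,T}\varphi$ and $Z_t=\mu(H_t)$. With a vector $c_t$ we associate the function $u_t=\sum_Sc_t(S)L_S\varphi$. Then

$$\big|[R,c_t]-\mu L_Ru_t\big|\le\delta\|c_t\|_1. \tag{3.11}$$

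a) We first exhibit a solution. For $t<T$, let $c_t$ be $Z_t$ times the family given by (3.7) for the pair $(t,T)$. For all $t\le T$ we then have $\|c_t\|_1\le BZ_t$ and $\|u_t-H_t\|_2\le B\delta Z_t$. Since $\|\mu L_R\|_2\le C^\ell$, (3.11) yields

$$\big|[R,c_t]-\mu L_RH_t\big|\le C^\ell\delta Z_t.$$

In particular $\widetilde Z_t\ge Z_t/2$, which gives the first line of (3.9). Next, $\mu L_RH_t=\mu L_{R\cup\{t+1\}}H_{t+1}$ and $Z_{t+1}\le CZ_t$. So the second line holds for all $\tau\ge C^\ell\delta$. The selected $\tau$ is therefore at most $2C^\ell\delta$.

b) Now let $(c_t)$ be any solution for the selected $\tau$, and put $\Lambda=\max_t\widetilde Z_t/Z_t$. Then $\|c_t\|_1\le2B\Lambda Z_t$. By (3.9) and (3.11), the residuals $r_t=u_t-L_{t+1}u_{t+1}$ satisfy

$$\|r_t\|_2\le C^\ell\Lambda Z_t,\qquad|\mu L_Rr_t|\le C^\ell\delta\Lambda Z_t\quad(R\in\mathcal S_{0,t}).$$

We use (3.8) to pass from short products to long ones. For $s\le t<T$ it gives

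$$|\mu L_{s,t}r_t|\le C^\ell\delta\Lambda Z_t\,\mu L_{s,t}1.$$

By (2.2), $Z_t\,\mu L_{s,t}1\le C\mu L_{s,t}H_t=CZ_s$. Since $u_T=H_T$, we also have $u_s-H_s=\sum_{t=s}^{T-1}L_{s,t}r_t$. With (3.11) this yields

$$|\widetilde Z_s/Z_s-1|\le C^\ell(T+1)\delta\Lambda\qquad(0\le s\le T).$$

Hence $\Lambda\le1+\Lambda/4$, so $\Lambda\le2$. Both $\widetilde Z(1)$ and $\widetilde Z(f+2)$ thus have relative error at most $2C^\ell(T+1)\delta\le1/2$. We conclude with (2.4). ∎

### 3.3 Exact simulation

Take

$$\ell=\Big\lceil\frac{2\log N}{\log\log N}\Big\rceil,\qquad J=\Big\lfloor\frac N{2\ell+2}\Big\rfloor.$$

Simulate $J$ independent copies $(\xi^i_0,\dots,\xi^i_{2\ell+1})$ of $(X_0,\dots,X_{2\ell+1})$. This takes at most $N$ calls, and the same paths serve for every $n$ and every $f$. For $S=\{s_1<\dots<s_k\}$, set

$$\widetilde M_\varphi(S)=\frac1J\sum_{i=1}^Jg_0(\xi_0^i)\,g_{s_1}(\xi^i_1)\cdots g_{s_k}(\xi^i_k)\,\varphi(\xi^i_k). \tag{3.12}$$

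The number of sets $S$ is at most $(C\log N/\ell)^{2\ell+1}=N^{o(1)}$. So $F_n$ requires $N^{1+o(1)}$ arithmetic operations and function evaluations, and $O(\log N)$ problems (3.9) of size $N^{o(1)}$.

**Theorem 3.4** *Assume M. For $N\ge N_0(\kappa)$, the procedure (3.10), (3.12) has budget $N$. For all $n$, all $\|f\|\le1$ and all $u\ge0$, it satisfies*

$$\widetilde{\mathbb E}|F_n-\widehat\eta_nf|\le N^{-\frac12+\frac C{\log\log N}},\qquad\widetilde{\mathbb P}\Big(|F_n-\widehat\eta_nf|>\sqrt{1+u}\;N^{-\frac12+\frac C{\log\log N}}\Big)\le e^{-u}.$$

**Proof:** The summands in (3.12) are independent, have mean $M_\varphi(S)$, and lie in $[0,3\kappa^{2\ell+2}]$. There are at most $2^{T+1}$ pairs $(\varphi,S)$. Hoeffding's inequality therefore gives

$$\widetilde{\mathbb P}\Big(\Delta>3\kappa^{2\ell+2}\sqrt{(T+2+u)/(2J)}\Big)\le e^{-u}.$$

For large $N$ we have $\ell^{-\ell/2}\le N^{-1/2}$ and $T+2\le2^\ell$. Also $C^\ell\le N^{C'/\log\log N}$. Proposition 3.3 now gives the second estimate. Integrating it and enlarging $C$ gives the first. ∎

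### 3.4 Approximate simulation and unknown likelihoods

Proposition 3.3 does not depend on how the moments are estimated. This lets us treat two further situations from (Del Moral and Jacod 2001), with the same exponents as there.

**1)** As in their Subcase A2, suppose that we can only simulate from $\eta_0^{(m)}$ and $Q^{(m)}$, where

$$\|\eta_0^{(m)}-\eta_0\|_{\rm tv}\le D/m,\qquad\sup_x\|Q^{(m)}(x,\cdot)-Q(x,\cdot)\|_{\rm tv}\le D/m. \tag{3.13}$$

**Proposition 3.5** *Assume M and (3.13), and simulate the paths with $\eta_0^{(m)}$ and $Q^{(m)}$. For $N\ge N_0(\kappa)$, the uniform error is at most $N^{C/\log\log N}(N^{-1/2}+D/m)$.*

**Proof:** The law of a path changes by at most $(2\ell+2)D/m$ in total variation. This adds at most $C^\ell D/m$ to the bound on $\Delta$ in the previous proof. ∎

**2)** Suppose instead that the signal is simulated exactly, and that $\bar g_n=\bar g$ is unknown but can be simulated. We use the kernel device of their Case B. Let $\theta$ be a bounded symmetric probability density with compact support, and put $\alpha=N^{-1/(4+q)}$.

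Attach to each $\xi^i_j$ a number $k_\alpha=\lceil\alpha^{-q}\rceil$ of independent variables $Y$ with density $\bar g(\xi^i_j,\cdot)$. In (3.12), replace $g_t(\xi^i_j)$ by the average of $\alpha^{-q}\theta((Y-y_t)/\alpha)$ over these variables. With $J=\lfloor N/((2\ell+2)(k_\alpha+1))\rfloor$, at most $N$ variables are simulated in all.

**Proposition 3.6** *Assume that $Q$ satisfies M and that the functions $\bar g(\cdot,y_n)$ satisfy (2.1). Assume that $y\mapsto\bar g(x,y)$ is $C^2$, with derivatives of orders $0,1,2$ bounded uniformly in $(x,y)$. Then the uniform error is at most $N^{-2/(4+q)+o(1)}$.*

**Proof:** Here constants also depend on $q$, $\theta$ and the bounds on $\bar g$. Given the paths, each kernel average has mean $g_t(\xi^i_j)+O(\alpha^2)$ and variance $O(1/(k_\alpha\alpha^q))=O(1)$. The factors of one product in (3.12) are conditionally independent. So each $\widetilde M_\varphi(S)$ has mean square error at most

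$$C^\ell(\alpha^4+1/J)=N^{-4/(4+q)+o(1)}.$$

Summing over the $N^{o(1)}$ moments gives a bound of the same form for $\widetilde{\mathbb E}\Delta^2$. Apply Proposition 3.3. ∎

## 4 Lower bounds

### 4.1 A family of finite models

In the models below the signal carries information along a hidden set of favourable states. The simulations cannot be aimed at this set, but some stretch of the observations favours exactly these states.

**1)** Put $\lambda=(\kappa-1)/(\kappa+1)$ and $r=1+\lambda^2$. Let $U$ be a set of $4N^2$ *labels*, let $E=U\times\{\pm1\}^d$, and let $\eta_0$ be uniform.

The kernel depends on two maps, $\chi:U\to\{\pm1\}$ and a *mask* $\zeta:U\to\{\pm1\}^d$. Put $G=1+\lambda\chi$. The *spins* of the state $(u,\sigma)$ are $z=\sigma\zeta(u)$, the product being coordinatewise.

From a state with spins $z$, the chain first draws a uniform label $u'$. It then draws independent new spins $z'_1,\dots,z'_d$ with means $m_j(z,G(u'))$. The functions $m_j$ are specified later, and are affine in each of their two arguments.

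Take a positive bounded density $p$ on $\mathbb R^q$. Partition $\mathbb R^q$ into sets $I_{\chi'}$ of equal probability, one for each $\chi'\in\{\pm1\}^U$, and set

$$\bar g((u,\sigma),y)=p(y)\big(1+\lambda\chi'(u)\big)\qquad\text{for }y\in I_{\chi'}.$$

This is a positive bounded density in $y$, and it satisfies M. After an arbitrary $y_0$, let the observations visit each $I_{\chi'}$ for $N$ consecutive times, and then continue arbitrarily. Let $n(\chi')$ be the last time of the visit to $I_{\chi'}$. Neither $\bar g$ nor the observations depend on the kernel.

During the visit to $I_\chi$, the function $g_n$ is proportional to $G$. So at these times

$$\widehat\eta_n(z_j)=m_j\big(\widehat\eta_{n-1}(z),r_\chi\big),\qquad r_\chi=\frac{\sum_uG(u)^2}{\sum_uG(u)}\le1+\lambda. \tag{4.1}$$

Since $G^2-rG=\lambda(2-r)\chi$, we have $r_\chi\ge r$ whenever $\sum_u\chi(u)\ge0$.

**2)** We take $\chi$ uniformly at random, so that $r_\chi\ge r$ with probability at least $1/2$. Each coordinate $j$ is either *masked* or *visible*. In the first case the $\zeta_j(u)$ are further independent uniform signs, and in the second $\zeta_j\equiv1$.

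We bound from below the average error at time $n(\chi)$, which is at most the worst-case uniform error. Draws from the fixed law $\eta_0$ can be counted as internal randomization. By conditioning on that randomization, we may assume that the procedure is deterministic and calls $Q$ exactly $N$ times. The *record* is the list of arguments and results of the calls.

In the *modified experiment*, each new label is drawn uniformly among those which have not yet appeared in an argument or a result. The rest is unchanged.

If a call with argument $(u,\sigma)$ returns $(v,\sigma')$, we call $u=v^-$ the parent of $v$, and we put $z(v)=\sigma'\zeta(v)$. Labels which are not returned are *roots*, and for them we put $z(u)=\zeta(u)$. The spins of the argument $(u,\sigma)$ are then $\epsilon(v)z(v^-)$, for a sign vector $\epsilon(v)$ determined by the record.

**Lemma 4.1** *For each kernel, the expectation of a nonnegative function of the record is at least half of its expectation in the modified experiment. In that experiment, given $\chi$, a record and a compatible family $(z(u))_{u\in U}$ have joint probability*

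$$c({\rm record})\prod_{v\ {\rm not\ a\ root}}\ \prod_{j=1}^d\Big(1+z_j(v)\,m_j\big(\epsilon(v)z(v^-),G(v)\big)\Big), \tag{4.2}$$

*where $c({\rm record})$ depends neither on $\chi$ nor on the $m_j$. The same formula holds for the first $i$ calls.*

**Proof:** At most $2N$ labels are ever excluded. So a record of the modified experiment has a true probability at least $(1-2N/|U|)^N\ge1/2$ times its modified probability. Given $\chi$ and $\zeta$, the modified probability has the form (4.2). Finally $\zeta$ is uniform, and for a fixed record it is in bijection with the compatible families $(z(u))$. ∎

From now on, probabilities in the proofs refer to the modified experiment.

### 4.2 Arbitrary procedures

**Theorem 4.2** *Let $\kappa>1$ and $N\ge N_0(\kappa)$. There are a finite space $E$, a law $\eta_0$, a density $\bar g$, a sequence of observations and a function $f$ with $\|f\|=1$, such that every procedure with budget $N$ satisfies*

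$$\sup_Q\ \sup_n\ \widetilde{\mathbb E}|F_n-\widehat\eta_nf|\ge N^{-\frac12+\frac c{\log\log N}}.$$

*The first supremum is over the kernels for which M holds.*

**Proof:** a) Define $d$ and $\beta>0$ by

$$d=\Big\lfloor\frac{\log N}{5\log\log N}\Big\rfloor,\qquad N\beta^{2d}r^d=\frac1{48}.$$

Then $\beta\le(\log N)^{-5/2}$, so $\beta d^2\to0$. Put $A=\big(\frac{1+2\beta}{1-2\beta}\big)^d$. For large $N$ we have $\beta\le1/4$, $A\le\kappa$ and $A^d\le9/8$.

For an unknown sign $\vartheta$, take

$$m_1(z,G)=\beta G\vartheta,\qquad m_j(z,G)=\beta Gz_{j-1}\quad(2\le j\le d).$$

Then $Q(x,\cdot)\le A\,Q(x',\cdot)$, so M holds. Only the coordinate $d$ is visible, and we take $f(u,\sigma)=\sigma_d=z_d$. By (4.1),

$$\widehat\eta_{n(\chi)}f=\vartheta(\beta r_\chi)^d. \tag{4.3}$$

Let $P_\vartheta$ be the joint law of $\chi$ and the record. We bound the relative entropy of $P_+$ with respect to $P_-$ by the chain rule.

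b) Condition on $\chi$ and on the first $i-1$ calls. The law of the next label $v$ does not depend on $\vartheta$. Given $v$, the masked coordinates of the result are uniform and independent of $z_d(v)$, because $\zeta(v)$ has not been used before. So only $z_d(v)$ contributes to the entropy.

In (4.2), the variable $z_j(v)$ is linked to $z_{j-1}(v^-)$ if $j\ge2$, and to $\vartheta$ if $j=1$. These links form a forest. Put $v_d=v$ and $v_{j-1}=v_j^-$. If this sequence meets a root at some index $j\ge1$, then $z_d(v)$ is not connected to $\vartheta$, and the contribution is zero.

Otherwise, sum (4.2) over all unobserved variables except $z_j=z_j(v_j)$, $1\le j\le d$. With $z_0=\vartheta$, their conditional law is proportional to

$$\prod_{j=1}^d(1+\beta_jz_{j-1}z_j)\,\psi_j(z_j),\qquad|\beta_j|=\beta G(v_j),$$

where the $\psi_j$ are positive and do not depend on $\vartheta$. This is a Markov chain. Its transitions are proportional to $(1+\beta_jzz')(1+t_jz')$, for some $|t_j|<1$ which do not depend on $\vartheta$.

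The mean of $z'$ given $z$ is $(t_j+\beta_jz)/(1+\beta_jt_jz)$. As a function of $z\in\{\pm1\}$ it is affine, with slope

$$\beta_j\,\frac{1-t_j^2}{1-\beta_j^2t_j^2},$$

which is at most $|\beta_j|$ in absolute value. So the two conditional means of $z_d(v)$ differ by at most $2\beta^d\prod_jG(v_j)$. Both lie in $[-\frac12,\frac12]$. Bounding the entropy by the chi-square divergence, the $i$th call contributes at most

$$\tfrac{16}3\,\beta^{2d}\prod_{j=1}^dG(v_j)^2. \tag{4.4}$$

c) The procedure cannot select lines on which this product is large. Indeed, condition on $\vartheta$, on the record and on all the spins. This determines $v_1,\dots,v_d$. By (4.2) the $\chi(u)$ are then independent, with odds between $1/A$ and $A$. So each $G(u)^2$ has conditional mean at most $Ar$.

The expectation of the product in (4.4) is therefore at most $A^dr^d$. The total entropy is at most $6N\beta^{2d}r^d=1/8$. By Pinsker's inequality, the measure $P_+\wedge P_-$ has mass at least $3/4$. It thus gives mass at least $1/4$ to the event $\{r_\chi\ge r\}$.

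d) The estimate $F_{n(\chi)}$ is a function of $\chi$ and the record. By (4.3), its error averaged over $\vartheta$ is at least

$$\int(\beta r_\chi)^d\,d(P_+\wedge P_-)\ge\tfrac14(\beta r)^d.$$

By Lemma 4.1, the average error in the true experiment is at least

$$\tfrac18(\beta r)^d=\frac{r^{d/2}}{8\sqrt{48N}}.$$

This proves the theorem with $c=(\log r)/11$. ∎

**Remark:** The time $n(\chi)$ can be exponentially large in $N^2$, because the procedure may look at the observations before simulating. If its calls do not depend on the observations, we can take all of them in $I_\chi$. The same proof then gives the bound at time $n=d$.

### 4.3 Procedures which return a measure

We now consider procedures which are not given $f$ and return signed measures $\mu_n$. They include the IPS and every way of reweighting or recycling its particles independently of $f$. Set

$$\beta_0=\frac{\lambda^2}{1+\lambda},\qquad\alpha_1=\operatorname{arcosh}\frac1{r\beta_0},\qquad\alpha_2=\operatorname{arcosh}\frac1{\sqrt r\,\beta_0},\qquad\gamma=\frac{\alpha_1}{2\alpha_2}.$$

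Then $0<\gamma<1/2$. As $\kappa\to\infty$ we have $r\beta_0\to1$ and $\sqrt r\beta_0\to1/\sqrt2$, so $\gamma\to0$.

**Theorem 4.3** *Let $\kappa>1$ and $N\ge N_0(\kappa)$. There are a finite space $E$, a law $\eta_0$, a density $\bar g$ and a sequence of observations, such that every such procedure with budget $N$ satisfies*

$$\sup_Q\ \sup_{\|f\|\le1}\ \sup_n\ \widetilde{\mathbb E}|\mu_nf-\widehat\eta_nf|\ge cN^{-\gamma}.$$

*The first supremum is over the kernels for which M holds.*

**Proof:** a) Take $d=1$, with the coordinate masked, and let $f(u,\sigma)=\sigma\zeta(u)$ be the spin. Take

$$m_1(z,G)=b+\beta Gz,\qquad b=\lambda(1-\lambda),\quad|\beta|\le\beta_0.$$

Then $|m_1|\le\lambda$, so M holds. By (4.1), $\widehat\eta_{n(\chi)}f$ is within $2\lambda^N$ of $b/(1-\beta r_\chi)$.

Let $\mathcal H$ be the $\sigma$-field generated by $\chi$ and the record. Summing (4.2) over the spins shows that the record is independent of $\chi$, and that its law does not depend on $\beta$. We can write

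$$\mu_{n(\chi)}f=\sum_{u\in U}w_uz(u),$$

with $\mathcal H$-measurable weights which do not depend on $\beta$. Put

$$e(\beta)=\mathbb E_\beta\Big(\Big|\sum_uw_uz(u)-\frac b{1-\beta r_\chi}\Big|\ \Big|\ \mathcal H\Big).$$

Let $\varepsilon$ be the left side in the theorem, which we may assume finite, and let $\varepsilon'=2\varepsilon+2\lambda^N$. Lemma 4.1 gives $\mathbb E\,e(\beta)\le\varepsilon'$ for all $|\beta|\le\beta_0$.

b) When $\beta=0$, the spins are independent given $\mathcal H$, with means $0$ or $b\le1/4$. Let $(z'(u))$ be a conditionally independent copy, and put $W=\sum w_u(z(u)-z'(u))$. Write $|w|$ for the Euclidean norm. Conditionally on $\mathcal H$ we have $\mathbb EW^2\ge|w|^2$ and $\mathbb EW^4\le C|w|^4$. Hölder's inequality then gives

$$e(0)\ge\tfrac12\mathbb E\big(|W|\,\big|\,\mathcal H\big)\ge c|w|. \tag{4.5}$$

For general $\beta$, iterating the formula for the mean gives

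$$\mathbb E_\beta(z(v)\mid\mathcal H)=b\sum_{j\ge0}\beta^j\Pi_j(v).$$

Here $\Pi_j(v)=0$ if $v$ or one of its first $j$ ancestors is a root. Otherwise $\Pi_j(v)$ is the product of $\epsilon G$ over the first $j$ labels of the line $v,v^-,\dots$

At most $N$ labels are not roots, and $\chi$ is independent of the record. So the Euclidean norm of $\Pi_j$ satisfies $\mathbb E|\Pi_j|\le\sqrt{Nr^j}$. By Jensen's inequality,

$$b\,\Big|\sum_{j\ge0}\beta^j\big(\langle w,\Pi_j\rangle-r_\chi^j\big)\Big|\le e(\beta). \tag{4.6}$$

c) Let $k=\lceil(\log N)/(2\alpha_2)\rceil$ and $a_j=\frac1\pi\int_0^\pi\cos^jt\,\cos kt\,dt$. The $a_j$ are nonnegative, and for $0<x<1$,

$$\sum_ja_jx^j=\frac1\pi\int_0^\pi\frac{\cos kt}{1-x\cos t}\,dt=\frac{e^{-k\operatorname{arcosh}(1/x)}}{\sqrt{1-x^2}}.$$

In particular $\mathbb E\sum_ja_j\beta_0^j|\Pi_j|\le C\sqrt Ne^{-k\alpha_2}\le C$. By Markov's inequality, the following four conditions hold together with probability at least $1/2-3/8$:

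$$r_\chi\ge r,\qquad e(0)\le8\varepsilon',\qquad\frac1\pi\int_0^\pi e(\beta_0\cos t)\,dt\le8\varepsilon',\qquad\sum_ja_j\beta_0^j|\Pi_j|\le8C.$$

On this event, put $\beta=\beta_0\cos t$ and integrate the series in (4.6) against $\cos kt$. With (4.5) we get

$$b\,e^{-k\alpha_1}\le b\sum_ja_j(\beta_0r_\chi)^j\le8\varepsilon'+b\,|w|\sum_ja_j\beta_0^j|\Pi_j|\le C\varepsilon'.$$

Thus $\varepsilon'\ge cN^{-\gamma}$. The term $2\lambda^N$ is negligible for large $N$. ∎

## 5 Discretely observed periodic diffusions

Let the signal be the solution of

$$dX_t=a(X_t)\,dt+b(X_t)\,dW_t,$$

taken modulo $\mathbb Z^d$ and sampled at integer times, with an initial law which we can simulate. We observe $Y_n=h(X_n)+V_n$, where the $V_n$ are i.i.d., independent of $X$, with a known positive density $p$.

**Assumption P:** The functions $a$ and $b$ are $C^\infty$ and $\mathbb Z^d$-periodic, and $bb^*$ is invertible everywhere. The known function $h$ is bounded and measurable on the torus. Either $\log p$ is Lipschitz, or $p$ is continuous and the observed sequence is bounded.

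Laplace and Student noises fall under the first alternative, with no condition on the observations. Gaussian noise falls under the second.

Under P the transition at time $1$ has a continuous positive density on the torus. The ratios $g_n(x)/g_n(x')$ are also bounded uniformly in $n$. So M holds for some $\kappa$, which we take as known.

For uniformly elliptic coefficients which are bounded together with all their derivatives, the time-one densities on $\mathbb R^d$ of the diffusion and of its Euler scheme with step $1/m$ satisfy

$$|q^{(m)}(x,x')-q(x,x')|\le\frac Cm\,e^{-c|x-x'|^2},$$

see (Guyon 2006). Integrating and projecting on the torus gives (3.13). Proposition 3.5 then yields the following result.

**Theorem 5.1** *Assume P, and simulate the paths of Subsection 3.3 by the Euler scheme with $m=[\sqrt N]$. There is a constant $C$, depending on the model and on $\kappa$, such that for large $N$ and all $\|f\|\le1$,*

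$$\sup_{n\ge0}\ \widetilde{\mathbb E}|F_n-\widehat\eta_nf|\le N^{-\frac12+\frac C{\log\log N}}.$$

Under P, a mean error $\varepsilon$ at every time thus requires $\varepsilon^{-3-o(1)}$ Euler steps in total. For the same precision, the IPS of (Del Moral and Jacod 2001) performs of the order of $\varepsilon^{-3}$ Euler steps at each observation.

## References

Berger, N., Kenyon, C., Mossel, E. and Peres, Y. (2005). Glauber dynamics on trees and hyperbolic graphs, *Probab. Th. Related Fields* **131**: 311–340.

Del Moral, P. (1998). A uniform convergence theorem for the numerical solving of the nonlinear filtering problem, *J. Appl. Probab.* **35**: 873–884.

Del Moral, P. (2004). *Feynman-Kac Formulae: Genealogical and Interacting Particle Systems with Applications*, Springer.

Del Moral, P. and Guionnet, A. (2001). On the stability of interacting processes with applications to filtering and genetic algorithms, *Ann. Inst. H. Poincaré Probab. Statist.* **37**: 155–194.

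Del Moral, P. and Jacod, J. (2001). Interacting particle filtering with discrete observations, *in* A. Doucet, N. de Freitas and N. Gordon (eds), *Sequential Monte Carlo Methods in Practice*, Springer, pp. 43–75.

Evans, W., Kenyon, C., Peres, Y. and Schulman, L. J. (2000). Broadcasting on trees and the Ising model, *Ann. Appl. Probab.* **10**: 410–433.

Golowich, N., Liu, A. and Shetty, A. (2025). Provably learning from modern language models via low logit rank, arXiv:2512.09892.

Guyon, J. (2006). Euler scheme and tempered distributions, *Stochastic Processes and their Applications* **116**: 877–904.

Hsu, D., Kakade, S. M. and Zhang, T. (2012). A spectral algorithm for learning hidden Markov models, *J. Comput. System Sci.* **78**: 1460–1480.

Liu, A. and Moitra, A. (2024). Model stealing for any low-rank language model, arXiv:2411.07536.

Moret, I. (1997). A note on the superlinear convergence of GMRES, *SIAM J. Numer. Anal.* **34**: 513–516.

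Pagès, G. and Pham, H. (2005). Optimal quantization methods for nonlinear filtering with discrete-time observations, *Bernoulli* **11**: 893–932.

Rust, J. (1997). Using randomization to break the curse of dimensionality, *Econometrica* **65**: 487–516.
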